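# Nuisance Function Tuning Attains the Minimax Rate for the Average Treatment Effect in Every Hölder Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nuisance functions are too rough for $\sqrt n$ estimation, the known minimax estimators of the average treatment effect rely on higher-order influence functions. McGrath and Mukherjee showed that undersmoothing and sample splitting can replace these corrections for the expected conditional covariance, provided the covariate density is known or very smooth. They left open the average treatment effect and rough covariate densities. We settle both cases. For every Hölder smoothness of the propensity score, the outcome regression and the covariate density, we construct inverse propensity estimators that use no outcomes and make the doubly robust and Horvitz–Thompson estimators minimax up to a constant factor. The analogous result holds for the expected conditional covariance. The proof does not require knowing the minimax rate: tuning is a convex problem whose dual supplies the least favorable priors. We also show that the weights cannot in general be nonnegative. Every estimator that is monotone in the treated outcomes obeys a lower bound whose exponent jumps as the overlap constant crosses $1/3,1/4,\dots$, and this bound is attained over a range of smoothness classes.

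**Keywords:** average treatment effect, undersmoothing, sample splitting, minimax risk, negative weights.

## 1. Introduction

The standard estimator of an average treatment effect inserts estimates of the outcome regression and the inverse propensity score into a first-order influence function [6]. If these estimates are tuned for prediction, the result can be far from minimax over Hölder classes. One remedy keeps the nuisance estimates and adds higher-order corrections to the estimator [19, 20]. Another keeps the estimator and fits the nuisance functions differently, by undersmoothing them on separate subsamples [15, 16, 17]. This paper asks whether the second remedy ever loses anything.

McGrath and Mukherjee [16] proved that it does not for the expected conditional covariance with a known or sufficiently smooth covariate density. Outside the $\sqrt n$ regime their optimal fits use more basis functions than observations. This is possible because each fit is linear in the data. For the average treatment effect one must estimate a reciprocal, and direct methods for doing so [7, 17] do not extend to such resolutions. A rough covariate density creates the same obstacle for both functionals. Both problems are posed in [16, Section 5 and Appendix B].

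Our contributions are as follows.

1. We show that tuned first-order and plug-in estimators attain the minimax risk up to a constant, for both functionals and all Hölder exponents of the propensity score, outcome regression and covariate density (Theorem 1). If the density is only bounded above and below, they do so with a factor $\log^2 n$ more observations. The estimators are linear in the outcomes, with weights determined by covariates and treatments.

2. We characterize the minimax risk by convex problems posed on a single window that contains a bounded number of observations on average. The primal solution is the tuning, and the dual solution gives a lower bound for all estimators. We also give a closed-form tuning when the density is known and the propensity score is at least as smooth as the outcome regression (Corollary 2).

3. We show that optimality can require an estimate that decreases when a treated outcome increases (Theorem 2). Estimators without this feature, including all nonnegative outcome-free weighting methods, are then polynomially suboptimal. Their best exponent depends on the numerical value of the overlap constant.

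Section 2 describes the model and the estimators. Section 3 states the results and compares them with earlier work, and Section 4 discusses limitations. Appendices A–C contain the proofs.

### 1.1 Notation

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, where $C$ depends only on the model constants, and $a_n\asymp b_n$ if the reverse also holds. The Hölder norm $\|\cdot\|_{C^\sigma}$ on a box is the sum of the supremum norms of the derivatives of order at most $\lceil\sigma\rceil-1$ and the $(\sigma-\lceil\sigma\rceil+1)$-Hölder seminorms of the highest of them. Norms of functions without a subscript are $L^2$ norms. The squared Hellinger distance is $\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products and bounds the squared total variation distance.

## 2. Setup

### 2.1 Motivation and background

We observe $n$ independent copies of $O=(X,A,Y)$, where $X\in[0,1]^d$ has density $f$, $A\in\{0,1\}$ and $|Y|\le1$. Let $p(x)=\mathbb P(A=1\mid X=x)$. We treat two functionals together.

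| | $\psi$ | $b(X)$ | $w$ | $(T,S)$ | $g$ |
|---|---|---|---|---|---|
| Treated mean | $\mathbb E[b(X)]$ | $\mathbb E[Y\mid X,A=1]$ | $1/p$ | $(A,1)$ | $pf$ |
| Covariance | $\mathbb E[\mathrm{Cov}(A,Y\mid X)]$ | $\mathbb E[Y\mid X]$ | $p$ | $(1,A)$ | $f$ |

In both rows, $g=f\,\mathbb E[T\mid X]$, $gw=f\,\mathbb E[S\mid X]$ and $gb=f\,\mathbb E[TY\mid X]$. Under unconfoundedness, the average treatment effect is the treated mean minus its analogue for the controls.

Fix $\alpha,\beta>0$, $\gamma\in[0,\infty]$, $M\ge2$ and $0<\delta<1/2$. The model $\mathcal P$ consists of the distributions satisfying
$$\|p-\tfrac12\|_{C^\alpha}\le M,\qquad \|b\|_{C^\beta}\le M,\qquad \delta\le p\le1-\delta,\qquad 1/M\le f\le M,$$
and $\|f\|_{C^\gamma}\le M$ if $0<\gamma<\infty$. The value $\gamma=\infty$ denotes the known density $f\equiv1$, and $\gamma=0$ imposes no smoothness on $f$. Put
$$s=\frac{\alpha+\beta}{d},\qquad \mathcal R(n)=\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(\hat\psi-\psi)^2,$$
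where the infimum is over all estimators based on $n$ observations, including randomized ones.

When $g$ is sufficiently smooth, higher-order estimators attain the squared-error rate $n^{-1}+n^{-4s/(1+2s)}$, and matching lower bounds are available [19, 20, 21]. For the treated mean, $g$ need be no smoother than $p$, so this condition can fail even when $f$ is known. We know of no published formula for $\mathcal R(n)$ covering all $(\alpha,\beta,\gamma)$, and we will not need one.

### 2.2 Estimation strategies

#### 2.2.1 Sample splitting

Divide the data into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $\lfloor n/3\rfloor$. We estimate $w$ from $\mathcal D_1$ and $b$ from $\mathcal D_2$, and average over $\mathcal D_3$.

Let $\lambda$ be a sufficiently large constant. If $\gamma>0$, let $J\ge2$ be a sufficiently large constant. If $\gamma=0$, let $J=\lceil C\log n\rceil$ with $C$ sufficiently large. Let $1/h$ be the largest integer such that $h^{-d}\le n/(50\lambda J^2)$.

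Half of each training fold is used for histogram estimates of $g$ and $f$, with about $\sqrt n$ cubic bins and values clipped to $[\delta/M,M]$. The other half supplies at most $4J^2$ disjoint *batches*, whose sizes are independent Poisson variables with mean $\lambda h^{-d}$. With exponentially small probability the supply runs out, and we then report zero.

#### 2.2.2 Estimators of nuisance functions

For $z\in\{0,\dots,1/h\}^d$, define the window $Q_z=(hz+[-h,h]^d)\cap[0,1]^d$. Within $Q_z$ we regard every function of $x$ as a function of $u=x/h-z$. This coordinate ranges over a box $U$, the *shape* of the window. There are $3^d$ shapes, and $K_U$ denotes the number of windows of shape $U$. Integrals and norms over $U$ refer to $u$.

Fix a smooth $\omega\ge0$, supported in $[-2/3,2/3]^d$, whose integer translates sum to one. Write $\omega_z(x)=\omega(x/h-z)$. For a batch, put
$$\mathbb B[\varphi]=\lambda^{-1}\sum_{i:\,X_i\in Q_z}\varphi(O_i).$$
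This has mean $\int_U\mathbb E[\varphi\mid X]f$ and variance $\lambda^{-1}\int_U\mathbb E[\varphi^2\mid X]f$. Each occurrence of $\mathbb B$, $\hat\Gamma$ or $\hat\Gamma'$ below uses new batches. The same batches serve all windows.

**Step 1: local series fits.** Let $r$ be an integer at least as large as $\alpha$, $\beta$ and, if it is finite, $\gamma$. Let $q$ be an orthonormal basis in $L^2(U)$ of the polynomials of degree at most $r$. Let $\tilde g$ be the histogram value at $hz$ if $\gamma>0$, and let $\tilde g=M$ if $\gamma=0$. Estimate the inverse of $\Omega=\int_U qq^\top g$ by
$$\hat\Gamma=\frac1{\tilde g}\sum_{j=0}^{J-1}\prod_{i=1}^{j}\Big(I-\frac{\mathbb B_i[Tqq^\top]}{\tilde g}\Big).$$
Define $\hat\Gamma'$ in the same way with $(T,g)$ replaced by $(1,f)$. The local fits of $b$, $w$ and $1/f$ are
$$\check b_z=q^\top\hat\Gamma\,\mathbb B[TYq],\qquad \check w_z=q^\top\hat\Gamma\,\mathbb B[Sq],\qquad \check\phi_z=q^\top\hat\Gamma'\int_U q .$$
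If $\gamma\in\{0,\infty\}$, set $\check\phi_z\equiv1$ instead. Denote the means of these fits, given the histograms, by $\bar b_z,\bar w_z,\bar\phi_z$. Our outcome regression estimator is $\hat b=\sum_z\omega_z\check b_z$, with mean $\bar b=\sum_z\omega_z\bar b_z$.

**Step 2: the residual.** The features of $p$ and $f$ that Step 1 misses are described by
$$e=\mathbb E[S-T\bar w_z\mid X],\qquad F=f\bar\phi_z,\qquad D=(F-1,\;Fe)\in\mathcal H:=L^2(U\times\{0,1\}).$$
Using new copies of the local fits, define a random signed measure $\hat D$ by
$$\hat D(\varphi)=\mathbb B\big[\check\phi_z\{\varphi_0+(S-T\check w_z)\varphi_1\}\big]-\int_U\varphi_0,\qquad \varphi=(\varphi_0,\varphi_1)\in\mathcal H .$$
It is unbiased for $D$ and involves no smoothing of the last batch. Lemma 1 provides constants $B$ and $C_1$ such that
$$\mathbb E\,\hat D(\varphi)^2\le(B/2)^2\|\varphi\|^2\tag{1}$$
and, with high probability over the histograms,
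$$\|e\|_{C^\alpha(U)}\le C_1h^\alpha,\qquad\begin{cases}1/M\le F\le M,&\gamma=0,\\ \|F-1\|_{C^\gamma(U)}\le C_1h^\gamma,&0<\gamma<\infty,\\ F\equiv1,&\gamma=\infty.\end{cases}\tag{2}$$

**Step 3: tuning.** The tuning parameter is a list of kernels $W=(W_0,\dots,W_J)$ with $W_j\in L^2(U)\otimes\mathcal H^{\otimes j}$. Define
$$W[D](u)=\sum_{j=0}^J\langle W_j(u,\cdot),D^{\otimes j}\rangle,\qquad \|W\|_*^2=\sum_{j=0}^JB^{2j}\|W_j\|^2 .$$
Let $\Theta_U$ be the set of triples $(e,F,v)$ such that $(e,F)$ satisfies (2), $\|v\|_{C^\beta(U)}\le1$, and $v$ vanishes outside $[-2/3,2/3]^d$. For each triple let $D=(F-1,Fe)$. Let $G=F(1-e)$ for the treated mean and $G=F$ for the covariance. For each shape, choose $W$ to attain
$$\Delta_U=\min_W\big\{\mathrm{Bias}_U(W)+t_U\|W\|_*\big\},\tag{3}$$
where
$$\mathrm{Bias}_U(W)=\sup_{\Theta_U}\Big|\int_U v\,\{G\,W[D]-Fe\}\Big|,\qquad t_U=K_U^{-1/2}h^{-\beta}.$$
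This problem is convex and does not involve the data. Its minimum is attained by Lemma 2.

**Step 4: the weights.** With independent copies $\hat D_1,\dots,\hat D_J$ and a new copy of $\check w_z$, put
$$\hat W(u)=\sum_{j=0}^J(\hat D_1\otimes\cdots\otimes\hat D_j)\big(W_j(u,\cdot)\big),\qquad \hat w_z=\begin{cases}\check w_z(1+\hat W)&\text{(treated mean)},\\ \check w_z+\hat W&\text{(covariance)}.\end{cases}$$
We use two estimators of $w$:
$$\hat w=\sum_z\omega_z\hat w_z,\qquad \hat w^{\mathrm{cal}}=\hat w+\sum_z\mathbf 1_{Q_z}\hat c_z,\quad\text{where}\quad \hat c_z=q^\top\hat\Gamma\,\mathbb B[\omega q\,(S-T\hat w)].$$
The second calibrates the first against local polynomials. Neither uses any outcome.

#### 2.2.3 Estimators of $\psi$

Let $\mathbb P_3$ denote the average over $\mathcal D_3$.

| | First-order $\hat\psi^{\mathrm{IF}}$ | Plug-in $\hat\psi^{\mathrm{PI}}$ |
|---|---|---|
| Treated mean | $\mathbb P_3[\hat b+A\hat w(Y-\hat b)]$ | $\mathbb P_3[A\,\hat w^{\mathrm{cal}}\,Y]$ |
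| Covariance | $\mathbb P_3[(A-\hat w)(Y-\hat b)]$ | $\mathbb P_3[(A-\hat w^{\mathrm{cal}})Y]$ |

The first row gives the augmented inverse probability weighted estimator and the Horvitz–Thompson estimator. The second gives the first-order and Newey–Robins forms studied in [16].

## 3. Main results

Step 1 removes the part of the outcome regression that is polynomial on each window. The remainder has size $h^\beta$, and a window contains only a few observations. An adversary can therefore cancel all the terms of the likelihood that are nonlinear in the outcomes and could distinguish two hypotheses, up to a negligible error. As a result, an obstruction to linear weighting is an obstruction to every estimator. This is the content of Section 3.1. Section 3.2 uses the same cancellation to show that the signs of the weights matter.

### 3.1 Minimax optimality

Define
$$\mathcal E_n=h^d+\sum_U\big(K_Uh^{d+\beta}\Delta_U\big)^2 .$$

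**Theorem 1.** *Consider either functional, any $\alpha,\beta>0$ and any $\gamma\in[0,\infty]$. Let $N=n$ if $\gamma>0$ and $N=\lfloor n/\log^2n\rfloor$ if $\gamma=0$. Then $\hat\psi=\hat\psi^{\mathrm{IF}}$ and $\hat\psi=\hat\psi^{\mathrm{PI}}$ both satisfy*
$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(\hat\psi-\psi)^2\;\lesssim\;\mathcal E_n\;\lesssim\;\mathcal R(N).$$
*In particular, if $\gamma>0$, both estimators are minimax up to a constant factor and $\mathcal R(n)\asymp\mathcal E_n$.*

The proof is in Appendix A. For the upper bound, the biases of the windows add, while their fluctuations are independent at distances of order $h$. For the lower bound, the dual of (3) gives a prior on one window. We cut this prior off at the edge of the window and place independent copies side by side.

**Corollary 1.** *Suppose both arm-specific outcome regressions have $C^\beta$ norm at most $M$. Then Theorem 1 holds for the average treatment effect, estimated by the difference of the two arm-specific estimators.*

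Problem (3) can sometimes be solved up to constants by hand. Let $\Pi_\kappa$ denote the $L^2$ projection onto piecewise polynomials of degree at most $r$ on a regular grid with $\asymp\kappa$ cells.

**Corollary 2.**

1. *If $\gamma>0$ and $s\ge1/2$, the choice $W=0$ gives maximum risk of order $n^{-1}$.*
2. *Consider the treated mean with $\gamma=\infty$, $\alpha\ge\beta$ and $s<1/2$. With $\kappa=n^{(1-2s)/(1+2s)}$, the choice*
$$W[D]=\Pi_\kappa e+(\Pi_{\sqrt\kappa}\,e)^2$$
*gives maximum risk of order $n^{-4s/(1+2s)}$, which is the order of $\mathcal R(n)$.*

The first term in part 2 has global resolution $n\kappa=n^{2d/(2\alpha+2\beta+d)}$, the optimal resolution found in [16]. The second accounts for the curvature of $1/p$. It is estimated by a product of two independent fits at a lower resolution.

**Remark 1.** Some restriction on the fits is needed for a statement like Theorem 1 to have content. Otherwise one could take $\hat w=0$ and let $\hat b$ be a constant equal to any estimate of the treated mean. Here $\hat w$ and $\hat w^{\mathrm{cal}}$ never see an outcome, and $\hat b$ is a linear series fit that does not depend on $W$.

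**Remark 2.** For $\gamma>0$, the distributions in our lower bound belong to $\mathcal P$ for every $M\ge2$ and $\delta<1/2$. Hence the order of $\mathcal R(n)$ does not depend on $M$ or $\delta$.

### 3.2 Monotone estimators

Call an estimator *monotone* if it is nondecreasing in each treated outcome when the remaining data and any auxiliary randomness are held fixed. Examples include matching, stratification, nonnegative outcome-free balancing weights, and the Horvitz–Thompson and Hájek estimators with any positive outcome-free propensity estimate. A monotone estimator need not be linear or use sample splitting. Negative weights are usually regarded as undesirable extrapolation [5], so it is natural to ask what avoiding them costs.

**Theorem 2.** *Consider the treated mean or the average treatment effect, with $s<1/2$. Let $m\ge2$ be the integer with $\frac1{m+1}\le\delta<\frac1m$, and put*
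$$\rho_m=\frac{2s(m+1)}{m+2s}.$$

1. *For every $\gamma\in[0,\infty]$, every monotone estimator satisfies $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(\hat\psi-\psi)^2\gtrsim n^{-\rho_m}$.*
2. *Suppose $\gamma=\infty$, $\delta>\frac1{m+1}$ and $(m-1)\alpha\ge(m+1)\beta$. Then a sample-split Horvitz–Thompson estimator with nonnegative outcome-free weights has maximum risk $\lesssim n^{-\rho_m}$.*

The proof is in Appendix B. Treated units over-represent places where the propensity score is locally high. If the propensity score is slightly below $1/m$, it takes at least $m$ nearby controls to outweigh the evidence supplied by one treated unit. A monotone estimator cannot subtract the resulting bias. It must instead place large weight on rare clusters of at least $m+1$ observations, which increases its variance.

**Corollary 3.** *If $\gamma=\infty$, $\alpha\ge\beta$ and $s<1/2$, every monotone estimator of the average treatment effect misses the minimax rate by a polynomial factor.*

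This follows from Corollaries 1 and 2, since $\rho_m<4s/(1+2s)$ for $m\ge2$.

**Remark 3.** The smoothness condition in part 2 holds for every $m$ when $\alpha\ge3\beta$. For $1/3<\delta<1/2$, the monotone rate is $n^{-3(\alpha+\beta)/(\alpha+\beta+d)}$. This is also the best rate of the double-split Monte Carlo plug-in estimator in [16]. In both problems the variance comes from triples of nearby observations. As $\delta\to0$, the exponent decreases in steps to $2s$, in contrast with Remark 2.

### 3.3 Comparison with existing results

#### 3.3.1 Tuned first-order estimators

Hirano, Imbens and Ridder [9] showed that weighting by an undersmoothed propensity estimate is efficient under strong smoothness. Newey and Robins [17] weakened the conditions for series estimators by double sample splitting, within the range where the empirical Gram matrix is invertible. McGrath and Mukherjee [16] and McClean et al. [15] reached the minimax rate for $s<1/2$ for the covariance with a known density, and [16] also allows a sufficiently smooth unknown one. For binary treatments, Theorem 1 removes that restriction on the density and covers the average treatment effect. The optimality of first-order estimators proved in [3] concerns a different model, in which only error bounds on given nuisance estimates are available.

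#### 3.3.2 Higher-order estimators

Inverting a Gram matrix through products of independent factors, as in Step 1, is an idea from the theory of higher-order influence functions [14, 19, 20]. Those works use explicit kernels, and their optimality for $s<1/2$ requires smoothness of $g$. Our $\hat w$ also contains higher-order products. They involve no outcomes, and their kernels are selected by (3). Recent papers [2, 11] study rough designs for two other targets, a constant regression variance and a pointwise conditional effect.

#### 3.3.3 Convex duality

Minimax linear estimation over convex classes goes back to Donoho [8] and has been applied to treatment effects in [1, 10]. Those weights control the worst-case error given the realized design. Problem (3) controls the bias averaged over an unknown design distribution, which allows the smoothness of $p$ to reduce it. The closest methodological precedent is Polyanskiy and Wu [18], who dualize Le Cam's method for separable functionals. Moment-matching priors come from [4, 13], and random-sign priors for these functionals from [21]. Our additions are the reduction of a Hölder model to independent windows and the reduction from arbitrary estimators to outcome-free weights.

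## 4. Discussion

Over Hölder classes, the form of the first-order estimator does not limit its rate. With suitable nuisance fits it is minimax, and so is plain inverse probability weighting. In the range of Corollary 3, however, the optimal Horvitz–Thompson weights cannot be reciprocals of probabilities.

Several questions remain. Problem (3) is infinite-dimensional, and we do not claim that it can be solved efficiently outside the cases in Corollary 2. The tuning uses the smoothness exponents. We do not know whether the factor $\log^2n$ is needed when $\gamma=0$. Finally, Theorem 2 determines the best monotone rate only under the conditions of its second part.

## Appendix A. Proof of Theorem 1 and its corollaries

### A.1 Proof of the upper bound

We prove that any choice of $W$ for each shape with $\|W\|_*^2\lesssim n$ gives maximum risk
$$\lesssim h^d+\sum_U\big(K_Uh^{d+\beta}\{\mathrm{Bias}_U(W)+t_U\|W\|_*\}\big)^2.\tag{4}$$
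The minimizer of (3) satisfies the norm condition, since comparison with $W=0$ gives $t_U\|W\|_*\lesssim1$.

We may assume an unlimited supply of observations for the batches, at an exponentially small cost in risk. Each batch is then a Poisson process. Condition on the histograms. Applying (1) to one factor at a time gives
$$\mathbb E\hat W=W[D],\qquad \Big(\mathbb E\int_U\hat W^2\Big)^{1/2}\le\sum_j(B/2)^j\|W_j\|\le2\|W\|_* .$$
By independence and Lemma 1,
$$\mathbb E\int_U\hat w_z^2\lesssim1+\|W\|_*^2,\qquad \mathbb E\sup_{Q_z}\hat b^2\lesssim1,\qquad \mathbb E\|\hat c_z\|_\infty^2\lesssim1+\mathbb E\int_U\hat w^2 .\tag{5}$$
Thus the conditional risk is $O(n)$ for all values of the histograms. The exceptional event in Lemma 1 has probability $O(n^{-3})$ and can be ignored.

Given the training folds, the conditional mean of $\hat\psi^{\mathrm{IF}}-\psi$ is, up to sign,
$$\int g(\hat w-w)(b-\hat b)\,dx=\sum_zZ_z,\qquad Z_z=h^d\int_U\omega\,g(\hat w_z-w)(b-\hat b).$$

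**Bounding the bias.** For the treated mean, $p\bar w_z=1-e$, so
$$g(\mathbb E\hat w_z-w)=f\{(1-e)W[D]-e\}.$$
For the covariance, $g(\mathbb E\hat w_z-w)=f\{W[D]-e\}$. In both cases this equals $\{G\,W[D]-Fe\}/\bar\phi_z$. Since the training folds are independent,
$$\mathbb EZ_z=h^d\int_U\frac{\omega\,(b-\bar b)}{\bar\phi_z}\,\{G\,W[D]-Fe\}.$$
By Lemma 1, the first factor in the integrand has $C^\beta(U)$ norm $O(h^\beta)$. It also vanishes outside $[-2/3,2/3]^d$. Hence the absolute bias is $\lesssim\sum_UK_Uh^{d+\beta}\mathrm{Bias}_U(W)$.

**Bounding the variance.** The variable $Z_z$ depends only on batch points within sup-distance $2h$ of $hz$. It is therefore independent of $Z_{z'}$ when $|z-z'|_\infty>4$. By (5),
$$\mathrm{Var}\Big(\sum_zZ_z\Big)\lesssim h^{2d}\sum_UK_U(1+\|W\|_*^2)\lesssim h^d+\sum_U\big(K_Uh^{d+\beta}t_U\|W\|_*\big)^2 .$$
The expected conditional variance of $\hat\psi^{\mathrm{IF}}$ is at most a constant times
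$$n^{-1}\,\mathbb E\int(1+\hat w^2)(1+\hat b^2)\,dx\lesssim n^{-1}h^d\sum_UK_U(1+\|W\|_*^2).$$
As $n^{-1}\le h^d$, this proves (4) for $\hat\psi^{\mathrm{IF}}$.

**The plug-in estimator.** The conditional mean of $\hat\psi^{\mathrm{PI}}-\psi$ is $\pm\int gb(\hat w^{\mathrm{cal}}-w)\,dx$. Define $\bar b$ using the histogram from $\mathcal D_1$. Since $\mathbb E\hat\Gamma$ is symmetric,
$$\int_Ugb\,\mathbb E\hat c_z=\Big(\int_Ugbq\Big)^{\!\top}\mathbb E\hat\Gamma\int_U\omega qg\,(w-\mathbb E\hat w)=\int_U\omega\,\bar b_z\,g\,(w-\mathbb E\hat w).$$
Summing over $z$ shows that the bias is $\pm\int g(\mathbb E\hat w-w)(b-\bar b)\,dx$, which was bounded above. The conditional mean is again a sum of window terms with a bounded range of dependence. By (5), both variance bounds also hold for $\hat\psi^{\mathrm{PI}}$. ∎

### A.2 Proof of the lower bound

We have $N\asymp h^{-d}$. A parametric submodel gives $\mathcal R(N)\gtrsim1/N\asymp h^d$: take $X$ uniform and independent of $(A,Y)$, $p=1/2$ and $Y\in\{\pm1\}$, and vary $\mathbb E[Y\mid A=1]$.

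Fix a shape $U$ and drop it from the notation. It remains to show that $\mathcal R(N)\gtrsim(Kh^{d+\beta}\Delta)^2$. If $\Delta\le C_2t$ for a constant $C_2$, the right side is $\lesssim Kh^{2d}\lesssim h^d$. We may therefore assume $\Delta>C_2t$ with $C_2$ large. Lemma 2 gives a finitely supported prior $\pi$ on $\Theta_U$ with
$$\mathbb E_\pi\int_UvFe\ge\Delta/2,\qquad \big\|\mathbb E_\pi[vG\otimes D^{\otimes j}]\big\|\le B^jt\quad(0\le j\le J).\tag{6}$$

**Constructing the priors.** We choose three constants in order: $L$ large, $\eta$ small and $c$ small. Use windows with mesh $H=1/\lfloor1/(Lh)\rfloor$. Select those of shape $U$ for which every index coordinate other than $0$ or $1/H$ is even and at most $\eta/H$. They have disjoint interiors and avoid $[1/2,3/4]^d$. Their number $K'$ satisfies
$$K'\asymp K,\qquad K'\le K,\qquad K'H^d\le\eta^d .$$

Fix smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and compact supports in $(-1,1)^d$. Require $\chi_1=1$ on $[-2/3,2/3]^d$, and $\chi_2=1$ on the support of $\chi_1$. Let $\zeta$ be as in Lemma 3 with $J_0=\lceil2d/\beta\rceil$, and put $\epsilon=ch^\beta$.

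In each selected window, independently draw $(e,F,v)\sim\pi$ and an independent $\zeta$, and set
$$p=\tfrac12(1-\chi_1e),\qquad f_0=1+\chi_2(F-1),\qquad b=\pm\epsilon\zeta v .$$
The sign is common to all windows and indexes the two priors. Elsewhere set $p=1/2$, $f_0=1$ and $b=0$. To normalize the density, let $\Lambda=\int(f_0-1)\,dx$ and $f=f_0-\Lambda\chi_0$, where $\chi_0$ is a fixed smooth density supported in $[1/2,3/4]^d$.

Take $Y\in\{\pm1\}$. For the treated mean, give $Y$ mean $b$ when $A=1$ and mean zero when $A=0$. For the covariance, give it mean zero when $A=1$ and mean $b/(1-p)$ when $A=0$.

After rescaling to $x$, the functions $p-1/2$ and $b$ have Hölder norms $O(L^{-\alpha})$ and $O(c)$. If $0<\gamma<\infty$, then $f_0-1$ has norm $O(L^{-\gamma})$. If $\gamma=0$, then $f_0\in[1/M,M]$, and if $\gamma=\infty$, then $f\equiv1$. Also $|\Lambda|\lesssim\eta^d$. Both priors are therefore supported on $\mathcal P$.

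**Separating the functional.** We have $\psi=\pm\epsilon H^d\sum\zeta\ell$, with the sum over the selected windows. Here
$$\ell=\int_UvFe+\int_UvG\quad\text{(treated mean)},\qquad \ell=\tfrac12\Big(\int_UvFe-\int_UvG\Big)\quad\text{(covariance)}.$$
The variable $\ell$ is bounded. By (6) with $j=0$, $\mathbb E_\pi\ell\ge\Delta/8$ when $C_2$ is large. Moreover,
$$K'\Delta^2\gtrsim Kt^2=h^{-2\beta}\to\infty.$$
Chebyshev's inequality shows that, with probability tending to one,
$$\pm\psi\gtrsim Kh^{d+\beta}\Delta\quad\text{under the prior with sign }\pm.\tag{7}$$

**Comparing the laws in one window.** Consider a Poisson sample of mean size $2N$. Let $\mu_0$ be $2NH^d$ times the product of Lebesgue measure on $U$ and the uniform law of $(a,y)\in\{0,1\}\times\{\pm1\}$. Its mass is bounded. The observations in a selected window have intensity $(1+\xi\pm\epsilon\zeta\tau)\mu_0$, where
$$\xi=\chi_2(F-1)-(2a-1)\chi_1Fe,\qquad \tau=\begin{cases}a\,y\,vG&\text{(treated mean)},\\ 2(1-a)\,y\,vG&\text{(covariance)}.\end{cases}$$
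The nesting of the cutoffs is used here: it makes $\xi$ a bounded *linear* image of $D$, and $\tau$ a bounded linear image of $vG$.

For large $n$ the intensity is at least $\mu_0/(2M)$. Apply Lemma 4 with $\mu=\mu_0/(2M)$ and
$$x_\pm=(2M-1)+2M\xi\pm2M\epsilon\zeta\tau .$$
Expand $x_\pm^{\otimes j}$ into $3^j$ tensor products. Their contributions to $\mathbb Ex_+^{\otimes j}-\mathbb Ex_-^{\otimes j}$ are as follows, with $C$ independent of $c$.

- Products with an even number of factors $\tau$ cancel.
- Products with an odd number of factors $\tau$ between $3$ and $J_0$ have mean zero, by Lemma 3.
- A product with one factor $\tau$ and $i\le J$ factors $\xi$ has as its mean a linear image of $\epsilon\,\mathbb E_\pi[vG\otimes D^{\otimes i}]$. By (6), this mean has norm at most $C^j\epsilon t$.
- A product with more than $J_0$ factors $\tau$ has norm at most $C^jh^{\beta J_0}\le C^j/n$.
- A product with more than $J$ factors $\xi$ has norm at most $C^jh^{(\alpha\wedge\gamma)J}\le C^j/n$ if $\gamma>0$. If $\gamma=0$, then $j>J$, and the norm is at most $C^j\le(2C)^j2^{-J}\le(2C)^j/n$.

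After enlarging $C$, the squared Hellinger distance in one window is at most
$$C\sum_{j\ge0}\frac{C^{2j}}{j!}\,(\epsilon t+n^{-1})^2\lesssim\frac{c^2}{K}+\frac1{n^2}.\tag{8}$$

**Combining the windows.** Replace $\Lambda$ by $\mathbb E\Lambda$ in the Poisson intensity. The squared Hellinger distance between two Poisson laws is at most that between their intensities. The replacement therefore changes each mixture in total variation by at most a constant times
$$\sqrt N\,\mathbb E|\Lambda-\mathbb E\Lambda|\lesssim\sqrt{NK'}\,H^d\lesssim\eta^{d/2}.$$
After the replacement, the selected windows are independent. The remaining observations are independent of them and have the same law under both priors. By (8), the original mixtures are within total variation $1/4$ when $\eta$ and $c$ are small.

With probability tending to one, the Poisson sample contains at least $N$ observations. Apply any estimator to $N$ of them chosen at random. The probabilities that it has the wrong sign under the two priors sum to at least $3/4-o(1)$. Together with (7), this gives $\mathcal R(N)\gtrsim(Kh^{d+\beta}\Delta)^2$. ∎

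### A.3 Proofs of Corollaries 1 and 2

The model in Corollary 1 is invariant under $A\mapsto1-A$, so the upper bound applies to each arm. In A.2 the control regression is zero, so the average treatment effect equals the treated mean and the lower bound also applies.

For part 1 of Corollary 2, $\mathrm{Bias}_U(0)\lesssim h^\alpha$. Thus (4) is $\lesssim n^{-1}+n^{-2s}$.

For part 2, $F=1$ and $D=(0,e)$. Let $W_1$ be the kernel of $\Pi_\kappa$, and let $W_2(u,u_1,u_2)$ be the product of the kernel of $\Pi_{\sqrt\kappa}$ at $(u,u_1)$ and at $(u,u_2)$. Both act on the second component of $D$, and the other kernels are zero. Then $\|W\|_*^2\lesssim\kappa\le n$.

Since $\alpha\ge\beta$, the function $v'=v(1-e)$ is bounded in $C^\beta$. We have
$$\int_Uv\{G\,W[D]-e\}=\int_Uv'(\Pi_\kappa e-e)+\int_Uv'\{(\Pi_{\sqrt\kappa}e)^2-e^2\}+O(h^{3\alpha}).$$
By orthogonality and polynomial approximation, the first integral on the right is $O(h^\alpha\kappa^{-s})$. With $e'=e-\Pi_{\sqrt\kappa}e$, the second is $\int_U v'(e'^2-2ee')$, which is $O(h^{2\alpha}\kappa^{-s/2})$ by the same argument. As $h^\alpha\asymp n^{-\alpha/d}\le\kappa^{-s/2}$, we obtain $\mathrm{Bias}_U(W)\lesssim h^\alpha\kappa^{-s}$. Hence (4) is
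$$\lesssim(n\kappa)^{-2s}+\kappa/n\asymp n^{-4s/(1+2s)}.$$

For the matching lower bound, use the interior shape and a random-sign prior as in [21]. Let $\sigma$ be a sum of $\asymp\kappa$ disjoint smooth bumps in $[-2/3,2/3]^d$, each of height one and volume $\asymp1/\kappa$, with independent fair signs. Take $v=c\kappa^{-\beta/d}\sigma$ and $e=ch^\alpha\kappa^{-\alpha/d}\sigma$.

Apply the argument of A.2 to the prior $\big(e,1,v/(1-e)\big)$, which lies in $\Theta_U$ for small $c$. For this prior the tensors in Lemma 2 are $\mathbb E[v\otimes e^{\otimes j}]$. They vanish for $j=0$. For $j\ge1$ and an independent copy $\sigma'$,
$$\|\mathbb E\,\sigma^{\otimes(j+1)}\|^2=\mathbb E\langle\sigma,\sigma'\rangle^{j+1}\le C^{j+1}/\kappa .$$
The norm in the constraint of Lemma 2 is therefore $\lesssim c^2h^\alpha\kappa^{-s-1/2}\asymp c^2t_U$, so the prior is feasible for small $c$. Its objective is
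$$\mathbb E\int_U\frac{ve}{1-e}\gtrsim h^\alpha\kappa^{-s}.$$
Theorem 1 now gives $\mathcal R(n)\gtrsim(n\kappa)^{-2s}$. ∎

## Appendix B. Proof of Theorem 2

It suffices to consider the treated mean. In the lower bound all control outcomes are zero, and the upper bound can be applied to each arm. Partition $[0,1]^d$ into $k\asymp n^{(m+1)/(m+2s)}$ equal cubes, called cells. Then
$$n/k\to0,\qquad k^{-2s}\asymp k^m/n^{m+1}\asymp n^{-\rho_m}.$$

### B.1 Proof of the lower bound

Let $f\equiv1$. Fix $p_0\in(\delta,1/m)$ and define
$$2c_1=\frac1{p_0}-\frac{m-1}{1-p_0}>0 .$$
In each cell place rescaled copies of fixed nonzero smooth bumps $0\le\varphi_1,\varphi_2\le1$, supported inside the cell, with $\varphi_1=1$ on the support of $\varphi_2$. Put $\epsilon_1=ck^{-\alpha/d}$ and $\epsilon_2=ck^{-\beta/d}$.

Independently for each cell, draw a fair sign $\theta$ and an independent $\zeta$ from Lemma 3, with $J_0>\max\{m,1+\alpha/\beta\}$. Set
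$$p=p_0+\epsilon_1\theta\varphi_1,\qquad b=\pm\epsilon_2\zeta(\theta-c_1\epsilon_1)\varphi_2 .$$
Treated outcomes take values in $\{\pm1\}$. For small $c$, both priors are supported on $\mathcal P$. They induce the same law of the *design* $(X_i,A_i)_{i\le n}$.

Under the prior with sign $\pm$, the functional has mean $\mp c_2\epsilon_1\epsilon_2$ for a constant $c_2>0$. Its standard de\-viation is $O(\epsilon_2/\sqrt k)$, which is $o(\epsilon_1\epsilon_2)$ because $\alpha<d/2$. Thus, with probability tending to one,
$$\psi\le-c_2\epsilon_1\epsilon_2/2\ \text{ under }+,\qquad \psi\ge c_2\epsilon_1\epsilon_2/2\ \text{ under }-.\tag{9}$$
We show that a monotone estimator cannot order the two priors in this way.

Condition on the design and on the estimator's auxiliary randomness. The cells remain independent. In a cell containing $\nu$ observations, the posterior mean of $\theta$ is
$$\bar\theta=\tanh\Big\{\sum_{A_i=1}\operatorname{artanh}\frac{\epsilon_1\varphi_1(X_i)}{p_0}-\sum_{A_i=0}\operatorname{artanh}\frac{\epsilon_1\varphi_1(X_i)}{1-p_0}\Big\}.$$
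Consequently $|\bar\theta|\le C\nu\epsilon_1$. If $\nu\le m$ and some treated observation has $\varphi_2(X_i)>0$, then that observation has $\varphi_1(X_i)=1$ and there are at most $m-1$ controls. In that case, for large $n$,
$$\bar\theta\ge(2c_1-o(1))\epsilon_1\ge c_1\epsilon_1 .\tag{10}$$

Let $L_\pm(y)$ be the conditional density of the treated outcomes in the cell, relative to independent fair signs. It is the posterior mean of $\prod_{A_i=1}\{1+b(X_i)y_i\}$. By Lemma 3,
$$L_+-L_-=2\epsilon_2(\mathbb E\zeta)(\bar\theta-c_1\epsilon_1)\sum_{A_i=1}\varphi_2(X_i)y_i+\text{monomials of degree}>J_0.\tag{11}$$
The coefficient of a monomial of degree $j$ is at most $2(2\epsilon_2)^j$ in absolute value.

**Cells with $\nu\le m$.** Here (11) has only its linear term, whose coefficients are nonnegative by (10). A nondecreasing function of independent fair signs has nonnegative correlation with each sign. Switching such a cell from $L_-$ to $L_+$ therefore cannot decrease the probability that $\hat\psi>0$. We switch these cells one at a time.

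**Cells with $\nu>m$.** We have $L_\pm\ge2^{-\nu}$, the monomials in (11) are orthonormal, and $(2\epsilon_2)^{J_0}\le\epsilon_1\epsilon_2$ for large $n$. The squared Hellinger distance in the cell is thus at most $C^\nu\epsilon_1^2\epsilon_2^2$. Since $\nu$ is binomial with parameters $n$ and $1/k$, the expected sum of these distances is at most
$$k\epsilon_1^2\epsilon_2^2\sum_{j>m}\frac{(Cn/k)^j}{j!}\lesssim c^4\,n^{m+1}k^{-m-2s}\lesssim c^4 .$$
For small $c$, switching all these cells changes any probability by at most $1/4$ on average over the design.

It follows that $\mathbb P_+(\hat\psi>0)\ge\mathbb P_-(\hat\psi>0)-1/4$. Equivalently,
$$\mathbb P_+(\hat\psi>0)+\mathbb P_-(\hat\psi\le0)\ge3/4.$$
By (9), the maximum risk is $\gtrsim\epsilon_1^2\epsilon_2^2\asymp n^{-\rho_m}$. ∎

### B.2 Proof of the upper bound

We use a bounded number of independent Poisson batches of mean size $\asymp n$ from $\mathcal D_1$. Batch averages are normalized by the mean size. We set the weights to zero if the supply runs out.

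**A kernel with small negative part.** Let $\Pi=\Pi_k$ be the piecewise polynomial projection on the cells. Let $V$ average over a grid that is finer by a constant factor $L$ in each direction. Define an operator $\mathcal K$ by
$$I-\mathcal K=(I-\Pi)(I-V)(I-\Pi).$$
Its kernel is $O(k)$ and vanishes unless both arguments lie in the same cell. Also $\mathcal K1=1$, and
$$\|p-\mathcal Kp\|_\infty\lesssim k^{-\alpha/d},\qquad\Big|\int\varphi\,(p-\mathcal Kp)\Big|\lesssim k^{-s}\|\varphi\|_{C^\beta}.\tag{12}$$
Expanding the definition gives
$$\mathcal K-V=\Pi(I-V)+(I-V)\Pi-\Pi(I-V)\Pi .$$
On polynomials of degree at most $r$ in a cell, $I-V$ has supremum-norm operator norm $O(1/L)$. The kernel of $\mathcal K-V$ is therefore bounded by $Ck/L$, with $C$ independent of $L$. Let $\mathcal K_\pm$ be the positive and negative parts of the kernel of $\mathcal K$. Since $V$ has a nonnegative kernel, we can choose $L$ so that
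$$1\le\varrho(x):=\int\mathcal K_+(x,x')\,dx'\le1+C/L<(m+1)\delta .\tag{13}$$

Let $\hat y_1(x),\dots,\hat y_m(x)$ be independent batch averages of
$$\mathcal K_+(x,X)(1-A)+\mathcal K_-(x,X)A.$$
They are nonnegative, with mean $\varrho-\mathcal Kp$ and second moment $O(k/n)$.

**A tangent with positive coefficients.** For fixed $x$, define
$$a_0(t)=\frac{(m+1)t-\varrho}{mt^2},\qquad a_1(t)=\frac1{mt^2(\varrho-t)^{m-1}} .$$
By (13), both functions are bounded away from zero on a neighborhood of $[\delta,1-\delta]$, and their derivatives are bounded there, uniformly in $x$. The polynomial $t'\mapsto a_0(t)+a_1(t)(\varrho-t')^m$ has the same value and derivative as $1/t'$ at $t'=t$.

The assumptions imply $\alpha\ge\beta$, $\rho_m<1$ and $\rho_m/2<2\alpha/d$. We can therefore choose $k_0\asymp n^{1-\eta}$, with $\eta>0$ small, so that
$$k_0^{-2\alpha/d}\lesssim k^{-s},\qquad k_0^{-1}\lesssim k^{-2s}.$$
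Let $p^\circ=\Pi_{k_0}p$, and let $\hat p_0,\hat p_1,\dots$ be independent unbiased projection estimates of it. For every fixed $j$, their pointwise $j$th absolute central moments are $O(n^{-j\eta/2})$. Let $\tilde p$ be $\hat p_0$ clipped to $[\delta,1-\delta]$. For $l=0,1$ and a large constant $J_1$, let $\hat a_l$ be
$$\sum_{j<J_1}\frac{a_l^{(j)}(\tilde p)}{j!}\prod_{i=1}^j(\hat p_i-\tilde p),$$
clipped to $[0,C]$ for a large constant $C$.

Before clipping, its mean given $\tilde p$ is a Taylor polynomial for $a_l(p^\circ)$. The expected remainder is $O(n^{-1})$ if $J_1$ is large. Clipping occurs only if some $|\hat p_i-\tilde p|$ exceeds a fixed positive constant. The moment bounds and the Cauchy–Schwarz inequality show that it changes the mean by $O(n^{-1})$. Hence $\mathbb E\hat a_l=a_l(p^\circ)+O(n^{-1})$, uniformly in $x$. Define
$$\hat w=\hat a_0+\hat a_1\prod_{i=1}^m\hat y_i\ \ge0,\qquad\hat\psi=\mathbb P_3[A\hat wY].$$

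**Bounding the bias.** By tangency,
$$\mathbb E\hat w=1/\mathcal Kp+O(k_0^{-2\alpha/d}+n^{-1}).$$
Therefore
$$\int b\,(p\,\mathbb E\hat w-1)=\int\frac bp\,(p-\mathcal Kp)+O(k_0^{-2\alpha/d}+n^{-1})=O(k^{-s}),$$
using (12) and the boundedness of $b/p$ in $C^\beta$.

**Bounding the variance.** The expected conditional variance given the training data is
$$\lesssim n^{-1}\mathbb E\int\hat w^2\lesssim k^m/n^{m+1}.$$
Given $\hat a_0$ and $\hat a_1$, the contributions of the $k$ cells to $\int pb\hat w$ are independent, so its conditional variance is $\lesssim k^{-1}(k/n)^m$. Its conditional mean is a sum of $\asymp k_0$ independent terms of size $O(1/k_0)$, and thus has variance $O(1/k_0)$. All three contributions are $O(n^{-\rho_m})$. ∎

## Appendix C. Technical lemmas

**Lemma 1.** *For every value of the histograms, the fits $\check b_z,\check w_z,\check\phi_z$ satisfy $\mathbb E\|\cdot\|_\infty^2\lesssim1$, and (1) holds for a constant $B$. Outside a histogram event of probability $O(n^{-3})$, every window satisfies (2) and*
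$$\|b-\bar b\|_{C^\beta(U)}\lesssim h^\beta,\qquad\|1/\bar\phi_z\|_{C^\beta(U)}\lesssim1.$$

*Proof.* The eigenvalues of $\Omega$ lie in $[\delta/M,M]$. For every vector $x$,
$$\mathbb E\big|(I-\mathbb B[Tqq^\top]/\tilde g)x\big|^2\le\big(\|I-\Omega/\tilde g\|_{\mathrm{op}}^2+C/\lambda\big)|x|^2 .$$
If $\gamma=0$, then $\|I-\Omega/\tilde g\|_{\mathrm{op}}\le1-\delta/M^2$, so the factor on the right is bounded by a constant less than one for large $\lambda$. If $\gamma>0$, the factor is bounded and $J$ is constant. In both cases independence of the batches gives $\mathbb E\|\hat\Gamma\|_{\mathrm{op}}^2\lesssim1$. The same holds for $\hat\Gamma'$, and the moment bounds for the fits follow. Given the fits, $\hat D(\varphi)$ has second moment
$$\lesssim(1+\|\check\phi_z\|_\infty^2)(1+\|\check w_z\|_\infty^2)\|\varphi\|^2.$$
The two fits are independent, which proves (1).

Next,
$$\mathbb E\hat\Gamma=\{I-(I-\Omega/\tilde g)^J\}\Omega^{-1}.$$
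If $\gamma>0$, then $g$ and $f$ are Hölder with a positive exponent. By Bernstein's inequality, their histogram estimates have polynomially small uniform error outside an event of probability $O(n^{-3})$. Off this event, $\|I-\Omega/\tilde g\|_{\mathrm{op}}\le n^{-c_0}$ for some $c_0>0$ that does not depend on $J$. Thus our choice of $J$ gives $\mathbb E\hat\Gamma=\Omega^{-1}+O(h^r)$. The same conclusion holds for $\gamma=0$ by the contraction bound above.

It follows that $\bar b_z$ is the $L^2(g)$ projection of $b$ onto the polynomials on $U$, up to a polynomial of size $O(h^r)$. This projection reproduces polynomials and maps $L^\infty$ boundedly into a fixed finite-dimensional space. In the coordinate $u$, the Taylor remainder of $b$ has $C^\beta(U)$ norm $O(h^\beta)$. Hence $\|b-\bar b_z\|_{C^\beta(U)}\lesssim h^\beta$. The same bound holds for $b-\bar b=\sum_z\omega_z(b-\bar b_z)$.

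The same argument gives $\|w-\bar w_z\|_{C^\alpha(U)}\lesssim h^\alpha$ and, for $0<\gamma<\infty$, $\|1/f-\bar\phi_z\|_{C^\gamma(U)}\lesssim h^\gamma$. Since
$$e=\mathbb E[T\mid X](w-\bar w_z),\qquad F-1=f(\bar\phi_z-1/f),$$
we obtain (2). For $\gamma\in\{0,\infty\}$, the condition on $F$ holds because $F=f$. Finally, $\bar\phi_z$ is a polynomial with bounded coefficients that is bounded away from zero. ∎

**Lemma 2.** *The minimum in (3) is attained, and*
$$\Delta_U=\sup\Big\{\mathbb E_\pi\int_UvFe:\ \sum_{j=0}^JB^{-2j}\big\|\mathbb E_\pi[vG\otimes D^{\otimes j}]\big\|^2\le t_U^2\Big\},$$
*where $\pi$ ranges over the finitely supported probability measures on $\Theta_U$.*

*Proof.* Work in the Hilbert space with norm $\|\cdot\|_*$. For $\vartheta\in\Theta_U$, let $\Phi(\vartheta)$ represent the linear functional $W\mapsto\int_UvG\,W[D]$. The constraint in the statement is $\|\mathbb E_\pi\Phi\|_*\le t_U$. Call the supremum $\Delta'$. The Cauchy–Schwarz inequality shows that every value of the objective in (3) is at least $\Delta'$.

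Let $\mathcal C$ be the convex hull of the pairs $(\Phi(\vartheta),\int_UvFe)$. It is symmetric, since $v$ may be replaced by $-v$. It is disjoint from the open convex set
$$\{(\Phi,y):\|\Phi\|_*<t_U,\ y>\Delta'\}.$$
The separation theorem gives $(W,a)\ne(0,0)$ with $a\ge0$ and
$$\sup_{(\Phi,y)\in\mathcal C}\{ay-\langle W,\Phi\rangle_*\}\le a\Delta'-t_U\|W\|_* .$$
The left side is nonnegative, so $a=0$ would force $W=0$. We may therefore normalize to $a=1$. By symmetry of $\mathcal C$, the inequality becomes $\mathrm{Bias}_U(W)+t_U\|W\|_*\le\Delta'$. ∎

**Lemma 3.** *For each integer $J_0\ge1$ there is a finitely supported variable $\zeta\in[-1,1]$ with $\mathbb E\zeta>0$ and $\mathbb E\zeta^j=0$ for all odd $j$ with $3\le j\le J_0$.*

*Proof.* Choose distinct $x_1,\dots,x_{\lceil J_0/2\rceil}\in(0,1]$. The Vandermonde system $\sum_ia_ix_i^j=\mathbf 1\{j=1\}$, over odd $j\le J_0$, has a solution. Put mass $|a_i|/\sum_l|a_l|$ at $\mathrm{sign}(a_i)x_i$. ∎

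**Lemma 4.** *Let $\mu$ have total mass at most $C$, and let $x_+,x_-$ be random functions with values in $[0,C]$. The mixtures of Poisson laws with intensities $(1+x_\pm)\mu$ have squared Hellinger distance at most*
$$e^{C^2}\sum_{j\ge0}\frac1{j!}\big\|\mathbb Ex_+^{\otimes j}-\mathbb Ex_-^{\otimes j}\big\|^2_{L^2(\mu^{\otimes j})}.$$

*Proof.* Relative to the Poisson law with intensity $\mu$, the likelihood ratio at the points $o_i$ is
$$L_x=e^{-\int x\,d\mu}\prod_i\{1+x(o_i)\}\ge e^{-C^2}.$$
The squared Hellinger distance is therefore at most $e^{C^2}\|\mathbb EL_{x_+}-\mathbb EL_{x_-}\|^2$. The Poisson generating functional [12] gives $\langle L_x,L_{x'}\rangle=\exp\int xx'\,d\mu$. Expanding this exponential proves the claim. ∎
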